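# Diffusive sharpening of a monitored vector charge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an observer can learn a diffusing $O(n)$ vector charge in one dimension from measurements of local $O(n)$ invariants. Replica arguments suggest a dynamical exponent $1<z<2$, with a mean-field sharpening time $L^{3/2}$. We prove that this fails for every sufficiently large fixed $n$. The model is linear fluctuating diffusion, monitored at integer times, on a ring whose length $L$ is a large power of two. Until a time of order $L^2$, the record explains only a small fraction of the variance of the squared total charge, even if every site is measured without noise. A matching upper bound holds at every positive monitoring strength, so the sharpening exponent is exactly $z=2$. Along a geometric sequence of scales, we also show that an infinitely long record reveals little about the inner product of the charges in two well-separated regions. The proof uses no replicas: it constructs two histories that differ macroscopically and produce the same record. The threshold on $n$ is very large, and small $n$ is not treated.

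## I. Introduction

Local measurements of a fluctuating system gradually reveal its conserved charges. How the learning time depends on system size distinguishes different phases of monitored dynamics. This phenomenon, charge sharpening, was found in quantum circuits [2,3] and later derived from classical hydrodynamics [1,4]. For a scalar charge whose density is weakly monitored, the conditional ensemble has dynamical exponent $z=1$.

Much less is known when the measurements respect a non-Abelian symmetry. Gopalakrishnan, McCulloch and Vasseur [1] considered a diffusing scalar or vector density $\rho$ of which only $|\rho|^2$ is measured. This monitoring is relevant in one dimension, and they proposed that it leads to a strongly coupled fixed point with $1<z<2$. Their mean-field estimate of the sharpening time is $L^{3/2}$, and their simulations of a one-component model give $1/z\approx0.57$.

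Related results do not decide the question. For $SU(2)$-symmetric quantum circuits, learning times $L^2$ and $L^3$ have been observed numerically [5] and obtained from a replica expansion at large loop fugacity [6]. A vector Gaussian free field conditioned on its norm is a ferromagnet in a random environment [7], but the spacetime action of a conserved density is not ferromagnetic. Information-percolation bounds [8] assume independent hidden variables, whereas ours have power-law correlations.

Here we prove a lower bound for linear diffusion, monitored at integer times, with a large but fixed number of components. No measurement of local invariants and no decoder can sharpen the charge before a time of order $L^2$. The range $1<z<2$ therefore does not hold for vector charges in general, and at large $n$ stronger monitoring cannot restore it.

The proof borrows several ideas. Inner products of high-dimensional Gaussian vectors are nearly independent [9]; those results need the dimension to grow with the number of observed products, whereas ours stays fixed as $L\to\infty$. We also use a scale decomposition in the spirit of Ref. [10], a random-range mixture as in Ref. [11], a sparse-error recursion as in Ref. [12], and the partial reflections of rigidity theory [13].

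Section II states the model and results. Sections III and IV show that coarse fields with equal local inner products can, with high probability, be completed to histories with equal records. Sections V and VI apply this to the total charge and to the steady state. The appendices prove two Gaussian lemmas.

## II. Setup

### A. Monitored vector diffusion

Let $\rho_x(t)\in\mathbb R^n$ be the density on a ring of $L$ sites. We write it in terms of a height,
$$\rho_x=h(x+1)-h(x),\qquad dh=\Delta h\,dt+\sqrt2\,dW, \tag{1}$$
with an independent standard Brownian motion in $\mathbb R^n$ at each site of the ring. The process is stationary, so at each time the $\rho_x$ are independent standard Gaussian vectors. The charge $Q=\sum_x\rho_x$ is conserved, and $h(x+L,t)=h(x,t)+Q$.

The measurement of Ref. [1], made at integer times, gives
$$m_x(t)=|\rho_x(t)|^2+\gamma^{-1/2}\eta_x(t),\qquad 0<\gamma\le\infty, \tag{2}$$
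with independent standard Gaussian $\eta_x(t)$.

Our lower bounds cover stronger observers. A *local invariant record* $\mathbf m$ on a set of integer times is any function of independent randomness and of the products $\rho_x(t)\cdot\rho_y(s)$, where $t,s$ are in that set and $|x-y|,|t-s|\le n^{1/1000}$. Some limit on the range is necessary, since equal-time products up to range $n$ determine $|Q|$ in one step.

For an observable $F$, define the fraction of its variance that has been learned:
$$\mathcal R(F)=\frac{\operatorname{Var}\mathbb E[F\mid\mathbf m]}{\operatorname{Var}F}=1-\frac{\mathbb E\operatorname{Var}(F\mid\mathbf m)}{\operatorname{Var}F}.$$

### B. Learning bounds

**Theorem 1.** There are absolute constants $n_0,C$ with the following property. Let $n\ge n_0$, and let $L\ge n$ be a power of two. Every local invariant record on the times $1,\dots,T$ satisfies
$$\mathcal R(|Q|^2)\le Cn^{-1/1000}\qquad\text{if } T\le n^{-1/100}L^2 .$$
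Conversely, for all $n,L,T$, the record (2) satisfies
$$1-\mathcal R(|Q|^2)\le\frac1T\Big(\frac{L^2}{12}+L+\frac{L}{2n\gamma}\Big). \tag{3}$$

Let $t_\sharp$ be the first time at which the record (2) removes half the variance of $|Q|^2$. For fixed large $n$ and any $\gamma\in(0,\infty]$, Theorem 1 gives $t_\sharp\asymp L^2$.

For the steady state, fix a nonzero smooth function $f$ supported in $[-1,1]^2$. Around a spacetime lattice point $y$, put
$$\rho_\ell(y)=\sum_{x,t}f\Big(\frac{x-y_1}{\ell},\frac{t-y_2}{\ell^2}\Big)\rho_x(t).$$

**Theorem 2.** For every such $f$ and every $\delta>0$ there are $M,n_1$ with the following property. Let $n\ge n_1$, let $\ell=M^{j-1/2}$ with integer $j\ge2$, and let $L\ge n\ell$ be a power of two. Suppose $y,y'$ are at least $n^{1/100}\ell$ apart on the ring, or at least $n^{1/100}\ell^2$ apart in time. Then every local invariant record, even on all integer times, satisfies
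$$\mathcal R\big(\rho_\ell(y)\cdot\rho_\ell(y')\big)\le\delta .$$

Thus the conditional variance of this observable scales with $\ell$ as it does without monitoring. By contrast, the scaling relations in Appendix A of Ref. [1] give conditional density fluctuations the dimension $(3-z)/2$. For $z<2$ this exceeds the equilibrium value $1/2$.

### C. Strategy and conventions

Cut the ring into arcs, and call a neighborhood of the cuts the *hinge*. Apply to one arc an orthogonal map that fixes every vector in the hinge. This preserves local inner products and changes $|Q|$.

For $T\gg n$, however, the vectors passing through the hinge span $\mathbb R^n$, and no such map exists. We therefore reflect a coarse-grained field, whose hinge contains few vectors. The main work is to restore the finer scales while keeping the local inner products exactly equal.

Fix a power of four $M\ge2^{18}$; for Theorem 1, take $M=2^{18}$. Let $b$ be the least power of two with $b\ge n^{1/1000}$, and put $p=n^{-1/7}$. Constants $C$ may depend on $M$, but not on $n$, $L$ or the scale. We always take $n$ sufficiently large in terms of $M$. We write $\langle v\rangle=1+|v|$ and $\lambda(k)=4\sin^2(k/2)$.

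## III. Coarse-graining

### A. Multiscale representation

At integer times, $h$ is the sum of the tilt $Qx/L$ and an independent periodic field with stationary increments. Each component of the latter has spectrum
$$S(k,\omega)=\frac{\sinh\lambda}{\lambda\,(\cosh\lambda-\cos\omega)}\asymp\frac1{k^4+\omega^2}.$$

Let $\ell_0=1$ and $\ell_j=M^{j-1}$ for $j\ge1$. Choose $J$ so that $K=L/\ell_J$ lies in $[b^4,Mb^4)$. Since $L\ge n$, we have $J\ge2$. A point $u\in\mathbb Z^2$ of the *level-$j$ grid* represents the spacetime point $(\ell_ju_1,\ell_j^2u_2)$.

The coarsest field $H_J$ is a discrete-time version of (1) on $K$ sites. Its density $\varrho=\nabla H_J$ is standard white noise at each time, and
$$H_J(t)-H_J(t-1)=\beta\varrho_{t-1}+\sigma\xi_t . \tag{4}$$
Here the $\xi_t$ are independent standard white noises. The Fourier multipliers are
$$\beta=\frac{e^{-\Lambda}-1}{e^{ik}-1},\qquad \sigma=\Big(\frac{1-e^{-2\Lambda}}{\lambda}\Big)^{1/2}.$$
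The function $\Lambda(k)$ is specified in Appendix A. Uniformly in $L$ and $n$, the ratio $\Lambda/\lambda$ is bounded above and below and has bounded derivatives of each order. Hence $\beta$, $\sigma$ and $1/\sigma$ are uniformly smooth. Put $Q_J=\sum_x\varrho_x$.

**Lemma 1.** There are translation-covariant scalar kernels $A_j$ and a constant $\varepsilon>0$ with the following properties. Define
$$H_j=A_jH_{j+1}+N_j\qquad(0\le j<J), \tag{5}$$
where the $N_j(u)$ are independent standard Gaussian vectors, periodic around the ring.

1. The increments of $\sqrt\varepsilon H_0$ have the law of those of $h$, and $Q=\sqrt{\ell_J}\,Q_J$.
2. The kernel $A_{ji}=A_j\cdots A_{i-1}$ has constant row sums. Put $\mu=\ell_i/\ell_j$ and $\bar u=(u_1/\mu,u_2/\mu^2)$. For every $\alpha$ and all neighbors $u,u'$,
$$\mu^{-1/2}|A_{ji}(u,v)|+\mu^{1/2}|A_{ji}(u',v)-A_{ji}(u,v)|\le C_\alpha\langle\bar u-v\rangle^{-\alpha}. \tag{6}$$
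3. For $2\le j<J$, the contribution of $N_0,\dots,N_{j-1}$ to $h$ has spectrum at most $C_0\ell_j^4$, with $C_0$ independent of $M$. The contribution of $H_{j+1}$ is the tilt plus a field of spectrum at most $S\,\mathbf 1\{|k|<1/\ell_{j+1}\}$.

The proof is in Appendix A. By (6), the components of nearest-neighbor increments have variance at most $C$ at every level.

### B. Cells and matching

For every $j\ge0$, tile the spacetime cylinder by nested *level-$j$ cells* of width $\min(bM^j,L)$ and duration $bM^{2j}$. A level-$0$ cell contains $b\times b$ grid points. For $1\le j\le J$, a level-$j$ cell contains $bM\times bM^2$ points of its grid.

Distances between cells of one level are sup-distances in cell units, and cells at distance one are adjacent. Write $B(c,R)$ for a ball and $I^{+R}$ for the $R$-neighborhood of a set of cells. The parent of $c$ is $\pi c$, so
$$\operatorname{dist}(\pi^rc,\pi^rc')\le\lceil M^{-r}\operatorname{dist}(c,c')\rceil .$$

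The *increments in $c$* are the forward space and time differences of $H_j$ at the points of $c$. We compare two fields in two ways.

- They are *congruent* on a set of cells if one matrix in $O(n)$ maps the increments of the first there to those of the second. Equivalently, all inner products of these increments agree.
- They *match* on a set of cells if these inner products agree whenever the two cells are at distance at most $9$.

**Proposition 1.** Let $1\le i\le J$, and let $(H_i,H_i')$ be any coupling of two copies of the level-$i$ field. Fix a set $I_0$ of level-$0$ cells, and put $I_{j+1}=(\pi I_j)^{+5}$. One can enlarge the probability space to contain fields $h,h'$ and a set $\mathcal D_i$ of level-$i$ cells such that:

(a) Given the original variables, each of $h,h'$ is obtained from its own level-$i$ field by (5), with independent Gaussian noises.

(b) $\mathbb P(c\in\mathcal D_i)\le Cp$ for every cell $c$.

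(c) If $H_i,H_i'$ match on $I_i$ and are congruent on each connected component of $\mathcal D_i$ that meets $I_i$, then $h,h'$ match on $I_0$.

The bound in (b) does not depend on the number of levels. This allows $L\to\infty$ at fixed $n$.

## IV. Two histories with the same record

We prove Proposition 1 in this section. The basic fact is that a Gaussian vector can usually be sampled so that its inner products with a few earlier vectors carry no information about them.

**Lemma 2.** Put $D=n^{1/100}$ and $\tau=n^{1/10}$. Let $E\subset\mathbb R^n$ be a subspace of dimension at most $D$. Let $f_1,\dots,f_m\in E$, with $m\le D$, satisfy $|f_a\cdot f_{a'}-\delta_{aa'}|\le5\tau/\sqrt n$. There is a measure of mass $1-n^{-1/6}$, dominated by the standard Gaussian law and depending $O(n)$-equivariantly on $(f,E)$, such that:

1. The law it gives to the *data* $(f_1\cdot V,\dots,f_m\cdot V,|V|^2)$ depends only on $m$ and $n$.
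2. It is supported where $\big||V|^2-n\big|\le\tau\sqrt n$ and the projection of $V$ onto $E$ has norm at most $3\tau$.

The proof is in Appendix B.

### A. Finite-range sampling

**Marks.** Give every cell of level at most $i$ a mark $r_c\in\{0,1,\dots\}$, shared by both copies. At level $i$, it is the least $r$ such that all increments of both fields in $c$ have norm at most $nM^r$.

Below level $i$, the marks are independent of each other and of the original variables. Put $\delta_r=n^{-1}M^{-10r}$, and let $\|\cdot\|$ be the Euclidean norm of an array of vectors. At level $j<i$ the law is
$$\mathbb P(r_c=0)=1-p,\qquad \mathbb P(r_c\le r)=(1-\delta_r)\,\mathbb P\big(\|N_j|_c\|\le nM^r\big)\quad(r\ge1).$$
Gaussian tail bounds give, at all levels including $i$,
$$\mathbb P(r_c\ge r)\le pM^{-10(r-1)}\qquad(r\ge1). \tag{7}$$
We will sample from coarse to fine, maintaining
$$\|N_j|_c\|\le2nM^{r_c}. \tag{8}$$

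For $c$ at level $j<i$, let $d_c$ be the least integer $d\ge0$ such that
$$M^{r_{c'}}\le M^d+\operatorname{dist}(c',\pi^{j'-j}c) \tag{9}$$
for all cells $c'$ at all levels $j<j'\le i$. It is almost surely finite by (7) and Borel–Cantelli. The *depth* of $c$ is $\max(r_c,d_c)$.

**Truncating the mean.** Work on the plane covering the cylinder. For $u\in c$, let $v_0$ be the first grid point of $\pi c$, and let $\vartheta_j$ be the row sum of $A_j$. Define
$$A_j^{(r)}H(u)=\vartheta_jH(v_0)+\sum_{v\text{ in }B(\pi c,M^r)}A_j(u,v)\,[H(v)-H(v_0)].$$
We will sample the periodic field $V=H_j-A_j^{(0)}H_{j+1}$. Put $\zeta_r=(A_j^{(r)}-A_j^{(0)})H_{j+1}|_c$. The required conditional law of $V|_c$ is the Gaussian $\mathcal N_{\zeta_\infty}$ with mean $\zeta_\infty$ and identity covariance.

If (8) holds at the coarser levels, then
$$\|\zeta_{r+1}-\zeta_r\|\le n^{-4}M^{-12r}\qquad(r\ge d_c). \tag{10}$$
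To prove this, expand $H_{j+1}$ in $N_{j+1},\dots,N_{i-1}$ and $H_i$. Consider an increment of $H_{j+1}$ in $B(\pi c,M^{r+1})$. By (6), (8) and (9), level $j'$ contributes at most $C(\ell_{j'}/\ell_{j+1})^{-1/2}nM^r$ to it. For $H_i$, use the constant row sums to subtract a nearby value, and write the differences as sums of increments. Summing over levels bounds the increment by $CnM^r$.

Each entry of $\zeta_{r+1}-\zeta_r$ involves at most $C(bM^r)^2$ points $v$. These are at distance at least $bM^r$ from $\bar u$ and at most $CbM^r$ from $v_0$. Hence the left side of (10) is at most $C_\alpha n(bM^r)^{5-\alpha}$. Taking $\alpha=10^4$ proves (10).

**A mixture for the Gaussian law.** For $r\ge0$, put $\bar r=\max(r,d_c)$ and
$$\nu_r(dv)=(1-\delta_r)\,\mathbf 1\{\|v-\zeta_{\bar r}\|\le nM^r\}\,\mathcal N_{\zeta_{\bar r}}(dv).$$
By (10), the supports increase with $r$. On the support of $\nu_r$, passing to the next mean multiplies the Gaussian density by at least $1-2n^{-3}M^{-11r}$. This exceeds $(1-\delta_r)/(1-\delta_{r+1})$. Thus the $\nu_r$ increase to $\mathcal N_{\zeta_\infty}$. For $r\ge1$, the mass of $\nu_r$ is $\mathbb P(r_c\le r)$.

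We now choose a measure $\nu_*\le\nu_0$ of mass $1-p$. Color the cells by their two coordinates modulo $32$; the number of cells around the ring is divisible by $32$. Order the $1024$ colors, and order the points within each cell. A *predecessor* of $c$ is a cell of earlier color within distance $22$. Recursively, call $c$

- *regular* if $d_c=0$ and all its predecessors are ideal;
- *ideal* if it is regular and $r_c=0$.

If $c$ is not regular, let $\nu_*$ be a multiple of $\nu_0$. If $c$ is regular, apply Lemma 2 to its points in order, with these choices:

- $E$ is spanned by the increments of $H_{j+1}$ in $B(\pi c,4)$ and the earlier vectors $V(u')$ in $B(c,22)$.
- The $f_a$ are the Gram–Schmidt basis of the increments of $H_{j+1}$ in $B(\pi c,3)$, followed by the earlier vectors $V(u')/\sqrt n$ in $B(c,11)$.

The hypotheses of Lemma 2 hold. There are at most $Cb^2\le D$ vectors. For each earlier point $u'$ in $B(c,11)$, its own space $E$ contains the coarse basis and every listed vector that precedes $u'$. Part 2 of the lemma, at $u'$, therefore bounds the required inner products.

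The resulting measure is dominated by $\mathcal N_0$, is supported in $\|v\|\le n$, and has mass at least $1-Dn^{-1/6}$. Rescale it to mass $1-p$ to obtain $\nu_*$. The rescaling factor is below $1-\delta_0$, so $\nu_*\le\nu_0$.

Given $r_c=0,1,2,\dots$, sample $V|_c$ from the normalization of
$$\nu_*,\qquad \nu_1-\nu_*,\qquad \nu_2-\nu_1,\qquad\dots$$
respectively. Cells of one color are sampled independently. The supports and (10) give (8).

These measures do not depend on later marks. Revealing marks and vectors in order, and summing over $r_c$, therefore gives exactly $\mathcal N_{\zeta_\infty}$. This proves (a) for any coupling in which each copy uses these kernels.

The kernel at a cell of depth $r$ is $O(n)$-equivariant. Given the marks, its only inputs are $V$ on the predecessors and the increments of $H_{j+1}$ in $B(\pi c,\max(4,M^r))$.

### B. Defects

If $r_c=r\ge1$, call the ancestor $\pi^{r+1}c$ *dirty*. The *shadow* of a dirty cell is the spacetime region covered by its ball of radius one. Let $\mathcal S_j$ be the set of level-$j$ cells lying in shadows of dirty cells of level at least $j$.

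**Lemma 3.** If a level-$j$ cell $c$ has depth $r\ge1$, then $B(\pi c,M^r)$ lies in the shadow of a dirty cell of level at least $j+2$.

*Proof.* If $r=r_c$, use $\pi^{r+1}c$. Otherwise $r=d_c$, and (9) fails with $d=r-1$ for some $c'$ at a level $j'>j$. Its mark $r'$ satisfies $r'\ge r$ and $\operatorname{dist}(c',\pi^{j'-j}c)<M^{r'}$. Hence $B(\pi c,M^r)$ lies inside $B(c',2M^{r'})$, which lies in the shadow of $\pi^{r'+1}c'$. ∎

Define the *defects* recursively, starting with $\mathcal D_0=\mathcal S_0$. A cell $\hat c$ belongs to $\mathcal D_{j+1}$ if either

- $\hat c\in\mathcal S_{j+1}$, or
- there are $c,c'\in\mathcal D_j$ with $\operatorname{dist}(c,c')>14$ and $\pi c,\pi c'\in B(\hat c,5)$.

By induction, whether $c\in\mathcal D_j$ depends only on $\mathcal S_0,\dots,\mathcal S_j$ inside $B(c,6)$.

We now prove (b). By (7), a given cell is dirty with probability at most
$$\sum_{r\ge1}M^{3(r+1)}\,pM^{-10(r-1)}\le Cp .$$
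At a level $j>i$, only $r\ge j-i-1$ contributes, and the bound improves to $CpM^{-7(j-i)}$.

Let $\mathcal D_j^\circ$ be the level-$j$ defect set obtained by ignoring all dirty cells above level $j$. Put $p_j=\sup_c\mathbb P(c\in\mathcal D_j^\circ)$. For $j\le i$, this event depends only on independent marks inside $B(c,7)$. Two such events at distance greater than $14$ are therefore independent.

If $\hat c\in\mathcal D^\circ_{j+1}$, then either $B(\hat c,7)$ contains a dirty level-$(j+1)$ cell, or two cells of $\mathcal D_j^\circ$ satisfy the second condition above. Thus
$$p_0=0,\qquad p_{j+1}\le Cp+(121M^3)^2p_j^2 .$$
For large $n$, this gives $p_j\le2Cp$ for all $j\le i$. Shadows from levels above $i$ meet $B(c,6)$ with total probability at most $Cp$. This proves (b).

### C. One step of the coupling

Suppose the hypothesis of (c) holds at level $j+1$. We couple the kernels so that it holds at level $j$. If it fails at level $i$, we simply sample the two copies independently given the marks.

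Put $R=22\cdot1024$. Every chain of predecessors stays within distance $R$ of its start. A nonideal cell has such a chain ending at a cell of positive depth. By Lemma 3, all nonideal cells therefore lie in $\mathcal D_j^{+R}$.

Let $\mathcal U$ consist of $\mathcal D_j^{+R}$ and all its iterated predecessors. Then $\mathcal U\subset\mathcal D_j^{+2R}$. For each component $\mathcal K$ of $\mathcal D_j^{+2R}$, the set $\mathcal U\cap\mathcal K$ is closed under predecessors, because each chain stays in one ball of radius $2R$ about a defect. The coarse inputs of its kernels lie in
$$\mathcal K^*=(\pi\mathcal K)^{+4}\cup\bigcup_{c\in\mathcal K}B\big(\pi c,M^{\operatorname{depth}(c)}\big).$$

We claim that if $\mathcal K$ meets $I_j^{+1}$, the coarse fields are congruent on $\mathcal K^*$.

*Small components.* Suppose $\operatorname{diam}(\mathcal K\cap\mathcal D_j)\le28$. No cell of $\mathcal K$ has positive depth, since the shadow in Lemma 3 is a connected subset of $\mathcal D_j$ with larger diameter. Also $\operatorname{diam}\mathcal K\le28+4R<M$. Thus $\mathcal K^*=(\pi\mathcal K)^{+4}$ lies in $I_{j+1}$ and has diameter at most $9$. Matching implies congruence there.

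*Large components.* Otherwise, each $c\in\mathcal K\cap\mathcal D_j$ is more than $14$ away from some other cell of this set. The set is connected by steps of length at most $4R+1$, so $c$ has a partner in it at a distance in $(14,4R+15]$. Every cell of $\mathcal K$ is within $6R+15\le M$ of both members of such a pair. Hence $(\pi\mathcal K)^{+4}\subset\mathcal D_{j+1}$. By Lemma 3, all of $\mathcal K^*$ lies in $\mathcal D_{j+1}$. It is connected and meets $I_{j+1}$, so the hypothesis gives congruence.

Let $O_{\mathcal K}$ implement this congruence. In color order, couple the copies as follows.

1. On $\mathcal U\cap\mathcal K$, for each $\mathcal K$ meeting $I_j^{+1}$, set $V'=O_{\mathcal K}V$. All inputs are related by $O_{\mathcal K}$, so equivariance gives the second copy its correct kernel.
2. On $I_j^{+1}\setminus\mathcal U$, every cell is ideal. The coarse fields are congruent on $B(\pi c,3)$, so their ranks and Gram–Schmidt coefficients agree. By Lemma 2, we can give both copies the same data at each point.
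3. Elsewhere, sample the copies independently.

An increment of $H_j$ in $c$ is a fixed linear combination of vectors $V$ in $B(c,1)$ and coarse increments in $B(\pi c,2)$. Matching on $I_j$ therefore requires three kinds of products to agree.

- *Two vectors $V$ in $I_j^{+1}$, within distance $11$.* If the later one follows rule 1, both are rotated by the same matrix. If it follows rule 2, their product is part of the shared data.
- *A vector $V$ in a cell $c\in I_j^{+1}$ and a coarse increment in $B(\pi c,3)$.* The same two cases apply.
- *Two coarse increments in $I_{j+1}$, within distance $5$.* These agree by hypothesis.

Finally, a component of $\mathcal D_j$ meeting $I_j$ lies, together with its adjacent cells, in a single set $\mathcal U\cap\mathcal K$. The fine fields are congruent on it through $O_{\mathcal K}$.

Induction down to level zero proves (c), and with it Proposition 1. ∎

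## V. Sharpening of the total charge

### A. Reflecting the coarsest field

A level-$J$ cell has duration $bM^{2J}>L^2/b^7>n^{-1/100}L^2$. The observation window therefore fits in one row of these cells. Let $I_0$ be the set of level-$0$ cells in that row. Then $I_J$ lies in $13$ rows, and $|I_J|\le13b^3$.

These rows span $s=13bM^2$ steps of (4); relabel the first time as zero. All increments in the rows are determined, locally in $x$, by
$$X_0=\varrho_0=:\xi_0,\qquad X_t=H_J(t)-H_J(t-1)\quad(1\le t\le s).$$
Write $X=\Gamma\xi$, where the $\xi_t(x)$ are independent standard Gaussian vectors.

The map $\Gamma$ is a matrix-valued convolution in $x$. Solving (4) for $\xi_t$, with $\varrho_{t-1}=X_0+\nabla\sum_{1\le t'<t}X_{t'}$, gives $\|\Gamma^{-1}\|\le Cs$. Since $\varrho_t=e^{-\Lambda}\varrho_{t-1}+\nabla\sigma\xi_t$, the entries of the symbol of $\Gamma$ have $\alpha$-th derivatives at most $C_\alpha s^\alpha$. Its kernel is therefore bounded by $C_\alpha(s/|x|)^\alpha$.

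Truncate this kernel at distance $b^2$, and call the result $\tilde\Gamma$. The row $X_0=\xi_0$ is unchanged, and taking $\alpha$ large gives $\|\Gamma-\tilde\Gamma\|\le n^{-2}$. The Gaussian laws of $\tilde\Gamma\xi$ and $\Gamma\xi$ have relative entropy at most $CnsK\|\Gamma^{-1}\tilde\Gamma-1\|^2$. By Pinsker's inequality, their total variation distance is at most $1/n$.

Divide the ring into $b$ equal arcs. The hinge consists of the $K_h\le7b^3$ sites within $3b^2$ of their endpoints. Let $P$ project onto the span of all $\xi_t(x)$ in the hinge. Almost surely its rank is $d=(s+1)K_h\le Cb^4$. Choose independent uniform signs $\varsigma_a$, and set
$$\xi_t'(x)=\big[P+\varsigma_a(1-P)\big]\xi_t(x)\qquad\text{on arc }a .$$
Given the hinge vectors and the signs, these are fixed orthogonal maps that leave the hinge vectors unchanged. So $\xi'$ has the law of $\xi$.

After truncation, two increments in cells within distance $9$ depend on an interval of at most $10bM+2b^2+2\le3b^2$ sites. Such an interval lies in one arc or in the hinge. Hence $\tilde\Gamma\xi$ and $\tilde\Gamma\xi'$ match on $I_J$.

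Let $q_a$ be the sum of $\xi_0$ over the nonhinge sites of arc $a$, and let $q_h$ be its sum over the hinge. Put $q'=\sum_x\xi_0'(x)$. Averaging over the signs gives
$$Z:=\mathbb E\big[|q'|^2\mid\xi\big]=\Big|q_h+P\sum_aq_a\Big|^2+\sum_a|(1-P)q_a|^2 .$$
Write $K'=K-K_h$. The last sum is independent of the first term and has law $(K'/b)\chi^2_{b(n-d)}$. Given the hinge vectors, the first term has mean $|q_h|^2+dK'$ and variance $4K'|q_h|^2+2dK'^2$. Consequently
$$\operatorname{Var}Z\le\frac{2nK^2}b+2nK_h^2+4nKK_h+2dK^2\le\frac{CnK^2}b . \tag{11}$$

### B. Lower bound

Couple $H_J$ to $\tilde\Gamma\xi$ without using the signs, and couple $H_J'$ to $\tilde\Gamma\xi'$. Each coupling can be chosen to agree on the $13$ rows with probability at least $1-1/n$. Apply Proposition 1, and generate both records with the same auxiliary randomness.

Outside an event of probability at most $2/n+Cb^3p\le n^{-1/8}$, both couplings agree and $\mathcal D_J$ misses $I_J$. Then $\mathbf m=\mathbf m'$ and $Q_J'=q'$.

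Put $\phi(w)=(w-nK)/(K\sqrt{2n})$ and $G(\mathbf m)=\mathbb E[\phi(|Q_J|^2)\mid\mathbf m]$. Thus $\mathcal R:=\mathcal R(|Q|^2)=\mathbb EG^2$. The variables $G$, $\phi(|Q_J'|^2)$ and $\phi(|q'|^2)$ have bounded fourth moments, so Hölder's inequality gives
$$\mathcal R=\mathbb E\big[G(\mathbf m')\phi(|Q_J'|^2)\big]\le\mathbb E\big[G(\mathbf m)\phi(|q'|^2)\big]+Cn^{-1/16}.$$
By Proposition 1(a), $\mathbf m$ is independent of the signs given $\xi$. We may therefore replace $|q'|^2$ by $Z$. Since $\mathbb EZ=nK$, Eq. (11) yields
$$\mathcal R\le C\sqrt{\mathcal R/b}+Cn^{-1/16}.$$
Hence $\mathcal R\le C/b\le Cn^{-1/1000}$.

### C. Upper bound

Expand $\rho$ in a real orthonormal eigenbasis of $\Delta$. Then $\sum_x|\rho_x|^2$ equals $|Q|^2/L$ plus the squared norms of $L-1$ independent Ornstein–Uhlenbeck vectors. The term of rate $\lambda$ has mean $n$ and time covariance $2ne^{-2\lambda|t-t'|}$. The estimator
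$$L\Big[\frac1T\sum_{t=1}^T\sum_xm_x(t)-n(L-1)\Big]$$
of $|Q|^2$ therefore has mean-square error at most
$$\frac{L^2}T\Big[2n\sum_{k\ne0}\coth\lambda(k)+\frac L\gamma\Big].$$
Now use $\coth\lambda\le1+1/\lambda$, $\sum_{k\ne0}1/\lambda(k)=(L^2-1)/12$ and $\operatorname{Var}|Q|^2=2nL^2$. This gives (3) and completes the proof of Theorem 1. ∎

## VI. Conditional fluctuations in the steady state

We now prove Theorem 2. Here $\ell=\sqrt M\,\ell_j$, and $L\ge n\ell$ ensures $j<J$.

### A. Isolating one scale

Let $\mathsf v$ be the variance of one component of $\rho_\ell(y)$. Restrict its spectral representation to a small box of rescaled frequencies $(\ell k,\ell^2\omega)$ on which $k\ne0$ and $\hat f\ne0$. Riemann sums give $\mathsf v\ge c_f\ell^5$ once $M$ and $n$ are large.

By Lemma 1(3), the levels below $j$ contribute variance at most $C_f\ell_j^4\ell=C_fM^{-2}\ell^5$. For the coarser levels, the transform of the test function is at most $C_f\ell^3$, and $\int\lambda S\,d\omega/2\pi=1$ for $k\ne0$. Together with the tilt, they contribute at most
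$$C_f\ell^6\big(\ell_{j+1}^{-1}+L^{-1}\big)\le C_f\ell^5\big(M^{-1/2}+n^{-1}\big).$$
The constants $c_f,C_f$ do not depend on $M$.

Let $c_y$ be the level-$j$ cell containing $y$. Let $U_y$ be the contribution to $\rho_\ell(y)$ of the vectors $N_j(u)$ in $B(c_y,1)$. By (6), the rest of $N_j$ contributes variance $O(\ell^5/b)$ at fixed $M$ and $f$. For large $n$, the remainder $\rho_\ell(y)-U_y$ thus has variance at most $C_fM^{-1/2}\mathsf v$ per component.

Put $F=\rho_\ell(y)\cdot\rho_\ell(y')$ and $F_0=U_y\cdot U_{y'}$. Independence of the components and Gaussian fourth moments give
$$\operatorname{Var}F\ge n\mathsf v^2,\qquad \operatorname{Var}(F-F_0)\le C_fM^{-1/2}n\mathsf v^2. \tag{12}$$

### B. Reflecting one region

The assumed separation gives $\operatorname{dist}(c_y,c_{y'})\ge14$. Let $P$ project onto the span of the increments of $A_jH_{j+1}$ in $B(c_y,12)$ and the vectors $N_j(u)$ in $B(c_y,12)\setminus B(c_y,1)$. Its rank is at most $Cb^2$, and $P,U_y,U_{y'}$ are independent.

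Replace $N_j$ by $(2P-1)N_j$ on $B(c_y,1)$. This preserves the joint law of $(N_j,H_{j+1})$. The new field $H_j'$ has the same increments as $H_j$ outside $B(c_y,2)$, and is congruent to it on $B(c_y,11)$. The two fields therefore match everywhere.

Apply Proposition 1 with $i=j$ and with $I_0$ the set of all level-$0$ cells. With probability at least $1-Cp$, the set $\mathcal D_j$ misses $B(c_y,2)$. The increments then coincide on every defect component, so $\mathbf m=\mathbf m'$.

Let $F_0'$ be the reflected value of $F_0$. The average $(F_0+F_0')/2=PU_y\cdot U_{y'}$ has mean square at most $Cb^2\mathsf v^2$. Put $G(\mathbf m)=\mathbb E[F_0\mid\mathbf m]/(\mathsf v\sqrt n)$. Averaging the expressions for $\mathbb EG^2$ in the two copies gives
$$\mathbb EG^2\le\mathbb E\Big[G(\mathbf m)\frac{F_0+F_0'}{2\mathsf v\sqrt n}\Big]+C\sqrt p\le\frac{Cb}{\sqrt n}+C\sqrt p .$$
With (12), this gives $\mathcal R(F)\le C_fM^{-1/2}+o(1)$ as $n\to\infty$, uniformly in the other parameters. Choose $M$ first and then $n_1$. ∎

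## VII. Discussion

For a diffusing vector charge with sufficiently many components, monitored at integer times, the sharpening time is diffusive at every monitoring strength. The measurement is relevant by power counting, but this does not lower $z$. At each scale the observer can be given all local inner products, and the field still has room to turn between distant regions.

The constants in the proof make $n_0$ enormous. The result does not cover the one-component model simulated in Ref. [1], and finding the smallest $n$ for which it holds remains open. We also have not treated continuous-time monitoring or nonlinear dynamics.

Finally, $t_\sharp$ concerns accuracy relative to the prior fluctuations. For fixing $|Q|$ to within order one, our bounds place the time between orders $L^2$ and $L^3$. It would be interesting to determine that exponent and compare it with the quantum learning times of Refs. [5,6].

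## Appendix A: Multiscale representation

Let $\chi$ be a smooth function with $0\le\chi\le1$, even in each variable, equal to one on $[-\frac12,\frac12]^2$ and supported in $(-1,1)^2$. On $[-\pi,\pi]^2$, set $\chi_1=1$ and $\chi_j(k,\omega)=\chi(\ell_jk,\ell_j^2\omega)$ for $j\ge2$.

Choose an absolute $\varepsilon>0$ such that $S\ge2\varepsilon\ell_j^4$ on the support of each $\chi_j$. Define
$$R_0=S,\qquad R_j=\chi_j^2(S-\varepsilon\ell_j^4)\quad(j\ge1),\qquad g_j=\sqrt{R_j-R_{j+1}}\quad(j<J).$$
Then $g_0=\sqrt\varepsilon$, and for $1\le j<J$,
$$g_j=\chi_j\Big[(1-\chi_{j+1}^2)(S-\varepsilon\ell_j^4)+\varepsilon\chi_{j+1}^2(\ell_{j+1}^4-\ell_j^4)\Big]^{1/2}.$$
The bracket is smooth and at least $\varepsilon\ell_j^4$ on the support of $\chi_j$.

For the coarsest level, take
$$\Lambda(k)=\chi(k/2,0)\,\ell_J^2\lambda(k/\ell_J)+[1-\chi(k/2,0)]\,\lambda(k).$$
The field (4) has tilt $Q_Jx/K$ and spectrum $S_\Lambda=\sinh\Lambda/[\lambda(\cosh\Lambda-\cos\omega)]$.

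The power series of $\cosh\Lambda-\cos\omega$ is divisible by $\Lambda^2+\omega^2$. Hence $S_\Lambda=\Phi_\Lambda/(\Lambda^2+\omega^2)$, where $\Phi_\Lambda$ is smooth, positive and equal to $2$ at the origin. The same holds for $S=S_\lambda$. Define
$$g_J^2=\frac{R_J(k,\omega)}{S_\Lambda(\ell_Jk,\ell_J^2\omega)}=\chi_J^2\,\ell_J^4\,\frac{\Phi_\lambda-\varepsilon\ell_J^4(\lambda^2+\omega^2)}{\Phi_\Lambda(\ell_Jk,\ell_J^2\omega)} .$$
The last numerator is at least $\Phi_\lambda/2$ on the support of $\chi_J$. So $g_J$ is smooth, and $g_J(0)=\ell_J^2$.

These formulas show that, in the variables $(\ell_jk,\ell_j^2\omega)$, each derivative of $\ell_j^{-2}g_j$ is bounded uniformly in $j$ and $J$. Also $g_j\ge\sqrt\varepsilon\,\ell_j^2$ on the support of $g_i$ when $i>j$.

For $i>j$, let $a_{ji}(q)=(g_i/g_j)(q_1/\ell_j,q_2/\ell_j^2)$, extended by zero, with Fourier coefficients $\check a_{ji}$. With $\mu=\ell_i/\ell_j$, define
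$$A_{ji}(u,v)=\mu^{3/2}\check a_{ji}(u_1-\mu v_1,\;u_2-\mu^2v_2),\qquad A_j=A_{j,j+1}.$$
The support of $g_i$ excludes aliasing. Thus $A_{ji}$ maps the plane wave $e^{iq'\cdot v}$, for $q'\in[-\pi,\pi]^2$, to
$$\mu^{-3/2}a_{ji}(q)\,e^{iq\cdot u},\qquad q=(q_1'/\mu,\;q_2'/\mu^2). \tag{13}$$
This proves the composition rule and the constancy of the row sums.

For $i\ge2$, a change of variables gives $A_{ji}(u,v)=\mu^{1/2}\psi(\bar u-v)$, with $\psi$ in a bounded set of Schwartz functions. This proves (6). For $i=1$, the symbol is a fixed smooth periodic function and (6) is immediate.

By (13), the contribution of $N_j$ to $\sqrt\varepsilon H_0$ has spectrum $g_j^2$, and that of $H_J$ has spectrum $R_J$. These sum to $S$. Differentiating (13) at zero shows that the tilt becomes $\ell_J^{-1/2}Q_Jx/K$. Hence $Q=\sqrt{\ell_J}\,Q_J$, which has the required variance $L$ per component. This proves part 1.

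Part 3 follows from $S-R_j=(1-\chi_j^2)S+\varepsilon\chi_j^2\ell_j^4\le C_0\ell_j^4$ and $R_{j+1}\le\chi_{j+1}^2S$. ∎

## Appendix B: Sampling one vector

Let $\Sigma$ be the Gram matrix of the $f_a$, so that $\|\Sigma-1\|\le5D\tau/\sqrt n=5n^{-0.39}$. For a standard Gaussian $V$, the data $w=(f_a\cdot V)_a$ and $s=|V|^2$ have density
$$\mathsf p_\Sigma(w,s)=\varphi_\Sigma(w)\,\kappa(s-w^{\mathsf T}\Sigma^{-1}w).$$
Here $\varphi_\Sigma$ is the centered Gaussian density and $\kappa$ is the $\chi^2_{n-m}$ density.

Let $\mathcal G=\{|w|\le\tau,\ |s-n|\le\tau\sqrt n\}$. By the Markov and Chebyshev inequalities, $\mathsf p_1(\mathcal G)\ge1-(D+2)/\tau^2=1-O(n^{-0.19})$. On $\mathcal G$, the argument of $\kappa$ is $n(1+o(1))$, where $|\kappa'/\kappa|\le1$. Therefore
$$|\log(\mathsf p_\Sigma/\mathsf p_1)|\le C(m+\tau^2)\|\Sigma-1\|=O(n^{-0.19}).$$

Given data in $\mathcal G$, the component of $V$ in the span of the $f_a$ has squared norm at most $2\tau^2$. The perpendicular component is uniform on a sphere of squared radius at most $2n$. Its projection onto $E$ has mean square at most $3D$. Hence the conditional probability $\mathsf q(w,s)$ that $|P_EV|\le3\tau$ is $1-O(n^{-0.19})$.

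Take the measure whose density relative to the Gaussian law is
$$(1-n^{-1/6})\,\frac{\mathsf p_1(w,s)\,\mathbf 1_{\mathcal G}\,\mathbf 1\{|P_EV|\le3\tau\}}{\mathsf p_1(\mathcal G)\,\mathsf p_\Sigma(w,s)\,\mathsf q(w,s)} .$$
Since $0.19>1/6$, this density is at most one for large $n$. The measure is equivariant and has the stated support. Its data marginal is $1-n^{-1/6}$ times $\mathsf p_1$ conditioned on $\mathcal G$, which depends only on $m$ and $n$. ∎

## References

[1] S. Gopalakrishnan, E. McCulloch, and R. Vasseur, *Monitored fluctuating hydrodynamics*, Phys. Rev. X **16**, 011024 (2026); arXiv:2504.02734.

[2] U. Agrawal et al., *Entanglement and charge-sharpening transitions in U(1) symmetric monitored quantum circuits*, Phys. Rev. X **12**, 041002 (2022).

[3] F. Barratt et al., *Field theory of charge sharpening in symmetric monitored quantum circuits*, Phys. Rev. Lett. **129**, 120604 (2022).

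[4] A. Nahum and J. L. Jacobsen, *Bayesian critical points in classical lattice models*, Phys. Rev. B **112**, 235113 (2025).

[5] S. Majidy et al., *Critical phase and spin sharpening in SU(2)-symmetric monitored quantum circuits*, Phys. Rev. B **108**, 054307 (2023).

[6] R. Ma and R. Vasseur, *Statistical mechanics of non-Abelian learnability transitions*, arXiv:2608.19325.

[7] J. Aru, C. Garban, and A. Sepúlveda, *Percolation for 2D classical Heisenberg model and exit sets of vector valued GFF*, arXiv:2212.06767.

[8] Y. Polyanskiy and Y. Wu, *Application of the information-percolation method to reconstruction problems on graphs*, Math. Stat. Learn. **2** (2019); E. Abbe and E. Boix-Adserà, *An information-percolation bound for spin synchronization on general graphs*, Ann. Appl. Probab. **30** (2020).

[9] S. Bubeck, J. Ding, R. Eldan, and M. Rácz, *Testing for high-dimensional geometry in random graphs*, Random Struct. Algorithms **49** (2016); M. Brennan, G. Bresler, and B. Huang, *De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions*, arXiv:2103.14011.

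[10] K. Gawędzki and A. Kupiainen, *A rigorous block spin approach to massless lattice theories*, Commun. Math. Phys. **77** (1980).

[11] S. Kalikow, *Random Markov processes and uniform martingales*, Israel J. Math. **71** (1990).

[12] P. Gács, *Reliable cellular automata with self-organization*, J. Stat. Phys. **103** (2001).

[13] B. Hendrickson, *Conditions for unique graph realizations*, SIAM J. Comput. **21** (1992).
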